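\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\blk}{blkdiag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Multi-output ALO: A tight trade-off between\\ Jacobian--vector products, rounds, and samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
RandALO estimates the approximate leave-one-out (ALO) risk of a scalar-output model from one batch of Jacobian--vector products, whose size does not grow with the problem. Its authors propose extending it to multi-class models. We determine how far such an extension can go in the worst case. Consider $n$ samples, $K$ outputs and squared error, with bounded residuals and leverages bounded away from one. For algorithms that use $T$ rounds of products, and for every accuracy outside a discrete set, the number of products needed is $\Theta(1+K(nK)^{-1/L})$. The integer $L$ is given by a polynomial approximation problem. It and the implied constants depend only on the accuracy, $T$ and the leverage bound. In particular, if $T$ is bounded and $n$ is at most polynomial in $K$, the error can vanish as $K\to\infty$ if and only if the number of products is at least $K^{1-o(1)}$. With $O(\log(1/\varepsilon))$ rounds, accuracy $\varepsilon$ costs a number of products independent of $K$. The lower bound extends to the cross-entropy risk of softmax classifiers.
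\end{abstract}

\section{Introduction}

Choosing among fitted models requires an estimate of their out-of-sample risk. Leave-one-out cross-validation gives a good estimate in high dimensions, but it refits the model once for every sample. Approximate leave-one-out (ALO) replaces each refit by a Newton step \citep{rad}. The remaining cost is that of finding the diagonal of the Jacobian of the fitted values with respect to the labels.

\citet{randalo} showed that this cost can be made small. Their method, RandALO, multiplies the Jacobian by a batch of $m$ random vectors, estimates the diagonal from the results, and extrapolates away the leading effect of the noise on the risk. The number $m$ need not grow with the problem. All $m$ vectors are also known in advance, so the products can be computed in parallel.

RandALO treats scalar predictions, and its authors single out multi-class classification and linearized neural networks as an important next case. With $K$ outputs, each diagonal entry becomes a $K\times K$ block, and ALO solves a linear system in every block. Estimating the blocks takes order $K$ products, which is expensive when there are many classes. The risk, however, is a single average over $n$ samples. One may therefore hope that a good enough debiasing step keeps the batch small.

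We determine exactly how much this averaging can achieve. A product submitted in a later \emph{round} may depend on the results of earlier ones, and $T$ rounds give direct access to polynomials of degree $2T$ in the blocks. Averaging multiplies this degree by about
\[
\frac{\log(nK)}{\log(K/m)},
\]
and no algorithm gains more. Table~\ref{tab} shows the resulting costs. In one round, a bounded number of products suffices only if $n$ is at least of the order of a power of $K$, and the power increases without bound as the target error decreases.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
Target error & $T=1$ (as in RandALO) & $T=2$ & $T=3$\\
\midrule
$E_4<\varepsilon$ & $1$ & $1$ & $1$\\
$E_6<\varepsilon<E_4$ & $1+(K/n)^{1/2}$ & $1$ & $1$\\
$E_8<\varepsilon<E_6$ & $1+(K^2/n)^{1/3}$ & $1$ & $1$\\
$E_{10}<\varepsilon<E_8$ & $1+(K^3/n)^{1/4}$ & $1+(K/n)^{1/2}$ & $1$\\
$E_{12}<\varepsilon<E_{10}$ & $1+(K^4/n)^{1/5}$ & $1+(K/n)^{1/2}$ & $1$\\
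\bottomrule
\end{tabular}
\caption{Worst-case number of Jacobian--vector products for the squared-error ALO risk, up to factors independent of $n$ and $K$ (Theorem~\ref{thm:main}). Residuals have norm at most $1$, leverages are at most $1-\delta$, and $E_d$ is the error of the best degree-$d$ approximation to $\lambda^{-2}$ on $[\delta,1]$.}
\label{tab}
\end{table}

\paragraph{Contributions.}
Our algorithms have the same access as RandALO: labels, fitted values and a Jacobian--vector product oracle. All results are worst-case over problems with bounded normalized residuals and leverages at most $1-\delta$.
\begin{enumerate}
\item For squared error, we find the number of products up to a constant factor, simultaneously for all $n$ and $K$. This holds for each fixed number of rounds and each fixed accuracy outside a discrete set (Theorem~\ref{thm:main}).
\item We give an estimator that attains this bound however the samples are coupled (Algorithm~\ref{alg} and Theorem~\ref{thm:upper}). The matching lower bound has explicit constants and covers all randomized algorithms (Theorem~\ref{thm:lower}).
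\item When $n$ and $m$ grow like powers of $K$, we identify the exact limit of the minimax error, except at the critical exponents (Corollary~\ref{cor}).
\item We extend the lower bound to cross-entropy (Theorem~\ref{thm:ce}). We also show that for the individual ALO predictions the cost jumps from $O(1)$ to $\Theta(K)$ at an explicit accuracy, whatever the value of $n$ (Theorem~\ref{thm:pred}).
\end{enumerate}

\subsection{Related work}

The accuracy of ALO as an approximation to leave-one-out was studied by \citet{rad}, and recently for general non-smooth penalties by \citet{bellec} and \citet{lin}. \citet{obuchi} derived the block formula for multinomial logistic regression, together with a cheaper self-averaging approximation. We take ALO as the target and study the cost of computing it.

RandALO builds on the diagonal estimator of \citet{bks}, which was analyzed tightly by \citet{dm}. \citet{amsel} showed that a near-best approximation with a prescribed pattern of $K$ entries per row can be found from order $K$ non-adaptive products, and that adaptivity does not reduce this order. \citet{liaw} give matching query bounds for estimating all scalar leave-one-out effects of a stable function. These results concern the recovery of many entries. For the risk, we find that both adaptivity and the sample size change the exponent of $K$.

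The closest lower bounds concern a single matrix. Following work of \citet{braverman} on linear regression, \citet{chewi} reduced adaptive algorithms to block Krylov methods and compared two spectra with matching moments. \citet{dem} developed this method for general spectral sums and linear systems, and \citet{shamir} gave a short proof for linear systems. We use the same two ingredients, with a reduction that keeps track of rounds. The spectral sum bound of \citet[Theorem~2.4]{dem} takes the dimension to be at least of order $m^6$. We need $m$ as large as $K^{1-c}$, and a statistical distance small enough to survive $n$ independent repetitions. Approximating Wishart matrices by Gaussian ones cannot give this, because that approximation requires $m^3\ll K$ \citep{bubeck}; see \citet{chetelat} for the regimes beyond it. The main new step is Lemma~\ref{lem:tv}. It gains a factor of order $(m/K)^{1/2}$ in total variation for every $2T$ additional matched moments. Lower bounds on rounds for a different problem, low-rank recovery from linear measurements, were proved by \citet{kacham}.

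Our estimator multiplies independent sketches to estimate matrix powers, and combines the powers by polynomial approximation. This idea comes from \citet{lnw} and \citet{kv17,kv18}, where exponents of the form $1-1/L$ already appear. We add the use of rounds and the control of interference between samples. The duality between polynomial approximation and moment matching is standard in functional estimation \citep{lepski,cailow}. To our knowledge, no tight bound for the multi-output ALO risk was known before, even for one round.

\section{Approximate leave-one-out for multi-output models}
\label{sec:setup}

Sample $i$ has a label $y_i$, a feature matrix $X_i\in\R^{K\times p}$ and an offset $o_i\in\R^K$. The fitted parameter is
\begin{equation}
\hat\beta=\argmin_\beta\ \sum_{i=1}^n \ell(y_i,o_i+X_i\beta)+r(\beta),
\label{eq:erm}
\end{equation}
where the loss $\ell$ and the regularizer $r$ are convex and twice differentiable. A linearized neural network has this form. Let $\hat z_i=o_i+X_i\hat\beta$, and let $g_i$ and $H_i\succ0$ be the gradient and Hessian of $\ell(y_i,\cdot)$ at $\hat z_i$. Stack the $X_i$ into $X$ and put $H=\blk(H_i)$. Assuming that the Hessian of \eqref{eq:erm} is invertible, define
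\[
J=H^{1/2}X\big(X^\top HX+\nabla^2r(\hat\beta)\big)^{-1}X^\top H^{1/2},
\qquad M=I-J.
\]
For $K=1$, $J$ is the normalized Jacobian of \citet{randalo}, conjugated by the known matrix $H^{1/2}$. A product with their Jacobian, with $J$ or with $M$ therefore costs one oracle call.

We write $v_i\in\R^K$ for the blocks of $v\in\R^{nK}$ and $M_{ii'}$ for the $K\times K$ blocks of $M$, and we set $D=\blk(M_{ii})$. The eigenvalues of the blocks $J_{ii}$ are the \emph{leverages}. By the Woodbury identity, one Newton step from $\hat\beta$ on the objective without sample $i$ gives the prediction
\begin{equation}
\tilde z_i=\hat z_i+H_i^{-1/2}(x_i-b_i),
\qquad\text{where}\qquad b_i=H_i^{-1/2}g_i,\quad x_i=M_{ii}^{-1}b_i.
\label{eq:alo}
\end{equation}
For $\ell(y,z)=\frac12\|y-z\|^2$, the vector $b_i=\hat z_i-y_i$ is the training residual and $x_i=\tilde z_i-y_i$ is the ALO residual. The squared-error ALO risk is then
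\begin{equation}
R=\frac1n\sum_{i=1}^n\|x_i\|^2=\frac1n\,b^\top D^{-2}b .
\label{eq:risk}
\end{equation}
If $r$ is quadratic, this is the exact leave-one-out risk.

Fix $\delta\in(0,1)$. An \emph{instance} is a pair $(M,b)$ with
\begin{equation}
0\preceq M\preceq I,\qquad M_{ii}\succeq\delta I,\qquad \|b_i\|\le1\qquad(1\le i\le n).
\label{eq:class}
\end{equation}
The first condition always holds for \eqref{eq:erm}. The second bounds the leverages by $1-\delta$, and the third fixes the scale.

An \emph{$(m,T)$-algorithm} receives $\delta$, the labels and the fitted values, and hence $b$. It submits $T$ batches of vectors, containing at most $m$ vectors in total, and after each batch it receives their products with $M$. It has no other access to the features or offsets. It may be randomized, and its computation is unrestricted. RandALO is an $(m,1)$-algorithm. The minimax error is
\[
\err(n,K,m,T)=\inf_{(m,T)\text{-algorithms}}\ \sup_{\text{instances}}\ \E|\hat R-R|.
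\]

Our answer is stated in terms of
\[
E_d=\min_{\deg P\le d}\ \max_{\delta\le\lambda\le1}|\lambda^{-2}-P(\lambda)|.
\]
Let $q=(1-\sqrt\delta)/(1+\sqrt\delta)$. For $j\ge1$, the $j$th Chebyshev coefficient of $\lambda^{-2}$ on $[\delta,1]$ is $a_j=(c+c'j)(-q)^j$, where $c,c'>0$ depend on $\delta$. Since $\frac12|a_{d+1}|\le E_d\le\sum_{j>d}|a_j|$, we have
\begin{equation}
E_d=\Theta_\delta\big((d+1)q^d\big).
\label{eq:Ed}
\end{equation}

\section{The number of Jacobian--vector products}

\begin{theorem}
\label{thm:main}
Fix $\delta\in(0,1)$, $T\ge1$, and $\varepsilon>0$ with $\varepsilon\notin\{E_{4T},E_{6T},E_{8T},\dots\}$. Let $L$ be the least positive integer with $E_{2T(L+1)}<\varepsilon$. Let $m^\star$ be the least positive integer $m$ with $\err(n,K,m,T)\le\varepsilon$. There are constants $c,C>0$, depending only on $\delta$, $T$ and $\varepsilon$, such that for all $n,K\ge1$,
\[
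c\Big(1+\frac{K}{(nK)^{1/L}}\Big)\le m^\star\le C\Big(1+\frac{K}{(nK)^{1/L}}\Big).
\]
\end{theorem}

Thus a bounded number of products suffices exactly when $n=\Omega(K^{L-1})$. By \eqref{eq:Ed}, $L$ is asymptotic to $\log(1/\varepsilon)/(2T\log(1/q))$ as $\varepsilon\to0$. We present the two bounds separately and combine them in Section~\ref{sec:combine}.

\subsection{Upper bound: Multiplying sketches}

We need products with $D$, but the oracle multiplies by $M$. Let $\Xi=\blk(\chi_iI_K)$, where the $\chi_i$ are independent uniform signs. Then $\E[\Xi M\Xi]=D$. A \emph{chain} started at $w$ is the sequence
\[
w^{(0)}=w,\qquad w^{(t)}=\Xi_tM\Xi_t\,w^{(t-1)}\qquad(1\le t\le T),
\]
with fresh signs at every step. It uses one product in each round, and $\E[w^{(t)}\mid w]=D^tw$.

Two chains started at $b$ estimate $b^\top D^jb$ for $j\le2T$. To reach higher powers in the same rounds, draw $w\sim\mathcal N(0,I_{nK})$ and start two chains $w^{(t)}$ and $\tilde w^{(t)}$ at $w$, with independent signs. Then
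\begin{equation}
\blk\big(w^{(t)}_i\,\tilde w_i^{(t')\top}\big)_{i=1}^n
\label{eq:sketch}
\end{equation}
has expectation $D^{t+t'}$. Multiplying $L$ independent averages of such sketches adds $2TL$ to the available degree. Algorithm~\ref{alg} does this. It applies each sketch as a sum of rank-one blocks, so it never forms a $K\times K$ matrix.

\begin{algorithm}[h]
\caption{Estimate the multi-output ALO risk in $T$ rounds}
\label{alg}
\begin{algorithmic}[1]
\Require $b$, an oracle for $M$, $\delta$, and integers $T,L\ge1$ and $m\ge2T(L+1)$.
\State $k\gets\lfloor m/(2T(L+1))\rfloor$, \ $V\gets(1+K/m)^{L-1}/(nm)$, \ $\varrho\gets V^{-1/4}$.
\State Let $u^{(t)}$ and $v^{(t)}$ be two independent averages of $k$ chains started at $b$.
\State For $1\le s\le L$, let $A_s^{(t,t')}$ average $k$ fresh copies of \eqref{eq:sketch}. \Comment{All chains run in parallel.}
\State Obtain $\bar u^{(t)}$ by projecting each block of $u^{(t)}$ onto the ball of radius $\varrho$.
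\For{$j=0,\dots,2T(L+1)$}
\State Write $j=t_0+\dots+t_{2L+1}$ with integers $t_0,\dots,t_{2L+1}\in[0,T]$.
\State $\hat R_j\gets n^{-1}\,\bar u^{(t_0)\top}A_1^{(t_1,t_2)}\cdots A_L^{(t_{2L-1},t_{2L})}\,v^{(t_{2L+1})}$.
\EndFor
\State Let $\sum_jc_j\lambda^j$ be the best approximation to $\lambda^{-2}$ on $[\delta,1]$ of degree at most $2T(L+1)$.
\State \Return $\hat R=\sum_jc_j\hat R_j$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:upper}
Let $T,L\ge1$ and $m\ge2T(L+1)$. Algorithm~\ref{alg} is an $(m,T)$-algorithm, and on every instance satisfying \eqref{eq:class},
\[
\E|\hat R-R|\le E_{2T(L+1)}+C_{\delta,T,L}\left(\frac{(1+K/m)^{L-1}}{nm}\right)^{1/4}.
\]
\end{theorem}

\begin{proof}[Proof sketch]
Applying a sketch multiplies the expected squared norm of a vector by $O(1+K/m)$. The last sketch is tested only against a vector with bounded blocks, so it contributes a variance factor of order $1/(nm)$ instead. The projection step provides those bounded blocks. It is there because a sample coupled to many others can accumulate large noise. Appendix~\ref{app:upper} gives the proof.
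\end{proof}

For $L=1$ the bound does not involve $K$. In that case $4T$ products in $T$ rounds give error at most $E_{4T}+O_{\delta,T}(n^{-1/4})$. By \eqref{eq:Ed}, for $\varepsilon\le1/2$ and $n\ge n_0(\delta,\varepsilon)$, accuracy $\varepsilon$ takes $O_\delta(\log(1/\varepsilon))$ adaptive products for any number of outputs.

\subsection{Lower bound: Hiding the high moments}
\label{sec:lower}

\begin{theorem}
\label{thm:lower}
For all $\delta\in(0,1)$ and all positive integers $n,K,m,T,L$,
\[
\err(n,K,m,T)\ge(1-\eta^{1/4})\,E_{2TL},
\qquad\text{where}\qquad
\eta=nK\Big(\frac{40\,TL^2m}{K}\Big)^L.
\]
\end{theorem}

We describe the hard instances, assuming $\eta\le1$ since the bound is otherwise trivial. Put $d=2TL$. By Chebyshev's alternation theorem, the error of the best degree-$d$ approximation to $\lambda^{-2}$ equals $\pm E_d$, with alternating signs, at points $\lambda_1<\dots<\lambda_{d+2}$ of $[\delta,1]$. The divided-difference weights $\prod_{s'\ne s}(\lambda_s-\lambda_{s'})^{-1}$ also alternate in sign, and they annihilate polynomials of degree at most $d$. Rescaling them gives nonzero numbers $\nu_s$ with
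\begin{equation}
\sum_s|\nu_s|=2,\qquad \sum_s\nu_s\lambda_s^j=0\quad(0\le j\le d),\qquad \sum_s\nu_s\lambda_s^{-2}=2E_d.
\label{eq:nu}
\end{equation}
For $\tau\in(0,1)$, define the probability vector
\[
\mu_s(\tau)=\tau\max\{\nu_s,0\}+(1-\tau)\max\{-\nu_s,0\}.
\]
Its derivative in $\tau$ is $\nu$.

Let $\Lambda$ be a diagonal $K\times K$ matrix with eigenvalues $\lambda_s$, each of multiplicity $K_s\ge\lfloor K/(d+2)\rfloor$. Let $\xi_\tau$ be the unit vector with entry $\sqrt{\mu_s(\tau)}$ in the first coordinate of the $s$th eigenspace and zeros elsewhere. Put $e=K^{-1/2}(1,\dots,1)^\top$. The random instance $\mathcal I_\tau$ is
\begin{equation}
b_i=e,\qquad M=\blk(U_i\Lambda U_i^\top)_{i=1}^n,
\label{eq:hard}
\end{equation}
where the $U_i$ are independent and uniform among the orthogonal matrices with $U_i\xi_\tau=e$. Its risk is the constant $R(\tau)=\sum_s\mu_s(\tau)\lambda_s^{-2}$, and by \eqref{eq:nu},
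\begin{equation}
R(\tau')-R(\tau)=2(\tau'-\tau)E_d.
\label{eq:gap}
\end{equation}

\begin{proof}[Proof sketch of Theorem~\ref{thm:lower}]
By rotation invariance, an $(m,T)$-algorithm learns no more about a block than the Gram matrix of $T$ block Krylov steps, started at $\xi_\tau$ and $m$ Gaussian vectors. The logarithm of the Laplace transform of this Gram matrix depends on $\tau$ through a resolvent. By \eqref{eq:nu}, the first $L-1$ terms of the resolvent series do not depend on $\tau$. We represent the remainder by products of independent centered inverse Wishart matrices, each of which reduces the variance by a factor of order $m/K$. Appendix~\ref{app:lower} gives the proof.
\end{proof}

\paragraph{The hard instances are fitted models.}
Fix a loss, labels, and desired fitted values $\hat z$, which determine $g$ and $H$. Given a block-diagonal $M$ with $0\prec M\preceq I$, take
\begin{equation}
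r(\beta)=\tfrac12\|\beta\|^2,\qquad X=H^{-1/2}(M^{-1}-I)^{1/2},\qquad o=\hat z+XX^\top g.
\label{eq:realize}
\end{equation}
Then $\hat\beta=-X^\top g$ has fitted values $\hat z$ and satisfies the optimality condition $X^\top g+\hat\beta=0$. Moreover, $I-J=(I+H^{1/2}XX^\top H^{1/2})^{-1}=M$. So all the instances \eqref{eq:hard} arise from \eqref{eq:erm} with the same labels and the same fitted values.

For squared loss and large $n$, the offsets can be removed. With $(M,b)$ as in \eqref{eq:hard}, let $\Pi=I-bb^\top/n$ and $M'=\Pi M\Pi+bb^\top/n$. Then $\delta I\preceq M'\preceq I$ and $M'b=b$. Ordinary ridge regression with $X=(M'^{-1}-I)^{1/2}$ and $y=-b$ has $I-J=M'$, fitted values $0$ and residual $b$. A product with $M'$ can be computed from one product with $M$. Since $\|M'_{ii}-M_{ii}\|\le4/n$, the two risks differ by at most $8/(\delta^3n)$. Theorem~\ref{thm:lower} therefore holds for ridge regression without offsets once this amount is subtracted from its right-hand side.

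\subsection{Combining the bounds}
\label{sec:combine}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that $m\ge C_0(1+K(nK)^{-1/L})$ with $C_0\ge2T(L+1)$. Then
\begin{equation}
\frac{(1+K/m)^{L-1}}{nm}\le2^{L-1}\max\Big\{\frac1{nm},\ \frac{(K/m)^L}{nK}\Big\}\le\frac{2^{L-1}}{C_0}.
\label{eq:V}
\end{equation}
Since $E_{2T(L+1)}<\varepsilon$, Theorem~\ref{thm:upper} gives error at most $\varepsilon$ when $C_0$ is large enough.

For $L=1$, the lower bound follows from $m^\star\ge1$. For $L\ge2$, the minimality of $L$ and the assumption on $\varepsilon$ give $\varepsilon<E_{2TL}$. Theorem~\ref{thm:lower} then forces $\eta\ge(1-\varepsilon/E_{2TL})^4$ at $m=m^\star$. Hence $m^\star$ is at least a constant times $K(nK)^{-1/L}$, and it is also at least $1$.
\end{proof}

Both bounds have leading constant one, so they also determine the limiting error.

\begin{corollary}
\label{cor}
Fix $\delta$ and $T$, and let $K\to\infty$.
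\begin{enumerate}
\item[(a)] Suppose that $n=K^{\alpha+o(1)}$ and $m=K^{\gamma+o(1)}\to\infty$, with $\alpha\ge0$ and $0\le\gamma<1$. If $\omega=(1+\alpha)/(1-\gamma)$ is not an integer, then
\[
\err(n,K,m,T)\to E_{2T\lceil\omega\rceil}.
\]
\item[(b)] Suppose that $n\le K^\alpha$ for a fixed $\alpha$. Then $\err(n,K,m,T)\to0$ if and only if $\liminf\log m/\log K\ge1$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), note that $\omega>1$. Apply Theorem~\ref{thm:lower} with $L=\lceil\omega\rceil$, for which $\eta\to0$. Apply Theorem~\ref{thm:upper} with $L=\lceil\omega\rceil-1$, for which the maximum in \eqref{eq:V} tends to zero.

For (b), suppose that the lower limit is at least one. Then the maximum in \eqref{eq:V} tends to zero for every fixed $L$. Thus $\limsup\err\le E_{2T(L+1)}$ for every $L$, and the limit is zero. Otherwise, $m\le K^\gamma$ along a subsequence for some $\gamma<1$. For a fixed $L>(1+\alpha)/(1-\gamma)$, Theorem~\ref{thm:lower} gives $\err\ge(1-o(1))E_{2TL}$ along that subsequence, and $E_{2TL}>0$.
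\end{proof}

\section{Other targets}

The proofs in this section use Lemmas~\ref{lem:sim} and~\ref{lem:tv} from Appendix~\ref{app:lower}.

\subsection{Multi-class classification}

Consider $K+1$ classes, and write the logits of each sample relative to its observed class. The softmax loss is then $\ell(z)=\log(1+\sum_{j=1}^K\exp z_j)$. The cross-entropy ALO risk is $R_{\rm CE}=n^{-1}\sum_i\ell(\tilde z_i)$.

\begin{theorem}
\label{thm:ce}
For every $\delta\in(0,1)$ and $T,L\ge1$, there are $c,\varepsilon>0$ with the following property. Suppose that $1\le m\le cK(nK)^{-1/L}$. Then every $(m,T)$-algorithm has $\E|\hat R-R_{\rm CE}|\ge\varepsilon$ on some problem \eqref{eq:erm} with softmax loss and ridge penalty that satisfies \eqref{eq:class}.
\end{theorem}

\begin{proof}
Let every coordinate of $\hat z_i$ be $-\log K$, so that the observed class has fitted probability $1/2$. Then $g_i=e/(2\sqrt K)$. The Hessian $H_i$ has eigenvalue $1/(4K)$ on $e$ and $1/(2K)$ on $e^\perp$. Hence $b_i=e$, and \eqref{eq:realize} realizes $\mathcal I_\tau$ as a softmax problem.

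Put $a=\sum_s\mu_s(\tau)\lambda_s^{-1}$ and $\rho^2=R(\tau)-a^2$. Then $x_i=ae+\rho u$, where $u$ is uniform on the unit sphere of $e^\perp$. By \eqref{eq:alo},
\[
\ell(\tilde z_i)=\log\Big(1+\exp(2a-2)\cdot\frac1K\sum_{j=1}^K\exp\big(\sqrt{2K}\,\rho\,u_j\big)\Big).
\]
The vector $\sqrt K u$ is distributed as a standard Gaussian sample of size $K$ after centering and scaling to unit empirical variance. By the law of large numbers, applied locally uniformly in the scale, the average over $j$ tends to $\exp(\rho^2)$ in probability. For $K\ge2$ its expectation is at most $\exp(\rho^2K/(K-1))$, so the losses are uniformly integrable. Therefore, as $K\to\infty$ and uniformly in $n$,
\[
\E|R_{\rm CE}-\Phi(\tau)|\to0,
\qquad
\Phi(\tau)=\log\big(1+\exp\{R(\tau)-1-(a-1)^2\}\big).
\]

Both $a$ and $R(\tau)$ are affine in $\tau$, and $R(\tau)$ is not constant. The expression in braces is thus a nonconstant polynomial in $\tau$. Choose $\tau,\tau'\in[\frac14,\frac34]$ with $\Delta=|\Phi(\tau)-\Phi(\tau')|>0$. These choices depend only on $\delta$, $T$ and $L$.

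If $c\le1/(40TL^2)$, then $\eta\le1$. By Lemmas~\ref{lem:sim} and~\ref{lem:tv}, the laws of $\hat R$ under $\mathcal I_\tau$ and $\mathcal I_{\tau'}$ are within $1/2$ in total variation. By the two-point bound \eqref{eq:lecam}, $\E|\hat R-\Phi|\ge\Delta/4$ under one of them. Since $K\ge1/c$, a small enough $c$ also gives $\E|R_{\rm CE}-\Phi|\le\Delta/8$ under both. Take $\varepsilon=\Delta/8$.
\end{proof}

As in Corollary~\ref{cor}(b), it follows that a method with a bounded number of rounds needs $K^{1-o(1)}$ products to be uniformly consistent for cross-entropy when $n$ is at most polynomial in $K$.

\subsection{Individual predictions}

Applications such as data attribution need the vectors $x_i$ themselves. For this task, more samples do not help. Let $F_T$ be the error of the best approximation to $\lambda^{-1}$ on $[\delta,1]$ by a polynomial of degree at most $T$.

\begin{theorem}
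\label{thm:pred}
Fix $\delta$, $T$ and $\varepsilon>0$. Let $m^\dagger$ be the least positive $m$ for which some $(m,T)$-algorithm returns $\hat x$ with $n^{-1}\E\|\hat x-x\|^2\le\varepsilon^2$ on all instances satisfying \eqref{eq:class}. Uniformly in $n$ and $K$,
\[
m^\dagger=O(1)\quad\text{if }\varepsilon>F_T,
\qquad\qquad
m^\dagger=\Theta(K)\quad\text{if }\varepsilon<F_T.
\]
\end{theorem}

\begin{proof}
An average $v^{(t)}$ of $k$ chains started at $b$ satisfies $\E\|v^{(t)}-D^tb\|^2\le n/k$. Combining these averages with the coefficients of the best polynomial gives root mean squared error at most $F_T+O(k^{-1/2})$. This proves the first claim.

For the upper bound in the second claim, take a polynomial within $\varepsilon/2$ of $\lambda^{-1}$ on $[\delta,1]$. Estimate each $D^jb$ by $A_j\cdots A_1b$, where the $A_s$ are independent averages of $k$ sketches \eqref{eq:sketch} with $(t,t')=(1,0)$. This uses one round. Lemma~\ref{lem:var}(c) with $T=1$ and induction on $j$ give
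\[
\E\|A_j\cdots A_1b-D^jb\|^2\le n\big((1+6K/k)^j-1\big).
\]
So $k=O(K)$ suffices.

For the lower bound we may assume $K\ge T+2$. Repeat the construction \eqref{eq:nu}--\eqref{eq:hard} for the function $\lambda^{-1}$, with $d=T$ and $\tau=1/2$. Write $\xi=\xi_{1/2}$ and $\mu_s=|\nu_s|/2$. By Jensen's inequality, every polynomial $P$ of degree at most $T$ satisfies
\[
\sum_s\mu_s\big(\lambda_s^{-1}-P(\lambda_s)\big)^2\ge F_T^2.
\]
Run the simulation of Lemma~\ref{lem:sim} and condition on everything it generates. The component of $x_i=U_i\Lambda^{-1}\xi$ orthogonal to $U_i\mathcal V_i$ is symmetrically distributed, and its length is $\dist(\Lambda^{-1}\xi,\mathcal V_i)$. Hence $\E\|\hat x_i-x_i\|^2\ge\E\dist(\Lambda^{-1}\xi,\mathcal K_{i,T})^2$.

Every element of $\mathcal K_{i,T}$ has the form $P(\Lambda)\xi+w$, where the part of $w$ in the $s$th eigenspace lies in the column span of the corresponding $K_s$ rows of $Z_i$. Let $\pi_s$ be the squared length of the projection of the first coordinate vector of that eigenspace onto this span. Then $\E\pi_s\le m/K_s\le2(T+2)m/K$, and
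\[
\|\Lambda^{-1}\xi-P(\Lambda)\xi-w\|^2\ge\sum_s(1-\pi_s)\mu_s\big(\lambda_s^{-1}-P(\lambda_s)\big)^2\ge\big(1-\max_s\pi_s\big)F_T^2.
\]
Thus $\varepsilon^2\ge(1-2(T+2)^2m/K)F_T^2$, which gives $m=\Omega(K)$.
\end{proof}

\section{Discussion}

RandALO uses few products and only one round. With many outputs and polynomially many samples, no method with the same oracle can keep both properties and be uniformly consistent. For squared error, Theorem~\ref{thm:main} gives the cost of keeping one round, and Theorem~\ref{thm:upper} shows that logarithmically many rounds remove the dependence on $K$. This suggests that a multi-class extension should apply the blocks iteratively to the residuals instead of estimating the blocks.

The bounds are worst-case, and they use blocks whose eigenvectors vary from sample to sample. Structured problems can be much easier. For example, squared loss with shared features and an isotropic penalty gives $J=J_0\otimes I_K$, which is the scalar problem. It remains to find the complexity for multi-output versions of the elliptical designs of \citet{randalo}, and for the Jacobians of trained networks. For cross-entropy we have proved only a lower bound.

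We have not optimized the constants or tested Algorithm~\ref{alg} numerically. Its monomial coefficients can grow exponentially with the degree, and the factor $40TL^2$ makes Theorem~\ref{thm:lower} informative only for large $K$. Theorem~\ref{thm:main} also leaves open the exceptional accuracies $E_{2TL}$, and the case where $\varepsilon$ or $\delta$ tends to zero with the size of the problem.

\appendix

\section{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

We use two elementary facts. For independent uniform signs and real numbers $f_{ii'}$,
\begin{equation}
\E\Big(\sum_{i\ne i'}\chi_i\chi_{i'}f_{ii'}\Big)^2\le2\sum_{i\ne i'}f_{ii'}^2.
\label{eq:chaos}
\end{equation}
Since $\|M\|\le1$, for every $i'$ and every $z\in\R^K$,
\begin{equation}
\sum_i\|M_{ii'}z\|^2\le\|z\|^2.
\label{eq:column}
\end{equation}
Chains do not increase norms, so $\|u^{(t)}\|^2\le n$ and $\|v^{(t)}\|^2\le n$ always hold.

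\begin{lemma}
\label{lem:var}
Let $v=v^{(t)}$ and $A=A_s^{(t,t')}$ with $t,t'\le T$, and let $a,c\in\R^{nK}$ be fixed. Then
\begin{enumerate}
\item[(a)] $\Var(a^\top v)\le(2Tn/k)\max_i\|a_i\|^2$;
\item[(b)] $\Var(a^\top Ac)\le((4T+2)/k)\sum_i\|a_i\|^2\|c_i\|^2$;
\item[(c)] $\E\|(A-\E A)c\|^2\le((4T+2)K/k)\,\|c\|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
By independence, it suffices to treat $k=1$.

(a) Reveal the signs of the chain $w^{(0)}=b,w^{(1)},\dots,w^{(t)}$ in order. The $j$th martingale difference is
\[
a^\top D^{t-j}(\Xi_jM\Xi_j-D)w^{(j-1)}=\sum_{i\ne i'}\chi_i\chi_{i'}\,\tilde a_i^\top M_{ii'}w^{(j-1)}_{i'},
\qquad \tilde a=D^{t-j}a.
\]
Here $\|\tilde a_i\|\le\|a_i\|$. By \eqref{eq:chaos} and \eqref{eq:column}, the conditional second moment is at most $2n\max_i\|a_i\|^2$. There are at most $T$ differences.

(b) Write the two chains as $Bw$ and $\tilde Bw$, and let $G=\blk(a_ic_i^\top)$. Then $a^\top Ac=w^\top B^\top G\tilde Bw$ and $\|G\|_F^2=\sum_i\|a_i\|^2\|c_i\|^2$. Given the signs, this Gaussian quadratic form has variance at most $2\|B^\top G\tilde B\|_F^2\le2\|G\|_F^2$. Its conditional mean is $\sum_ia_i^\top(B\tilde B^\top)_{ii}c_i$.

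The matrix $B\tilde B^\top$ is a product of $t+t'\le2T$ independent copies of $\Xi M\Xi$. Reveal them from right to left. Let $Q$ be the product of the factors to the right of the $j$th one, and let $\tilde a=D^{j-1}a$. The martingale difference of the conditional mean at that factor is
\[
\sum_{i\ne i'}\chi_i\chi_{i'}\,\tilde a_i^\top M_{ii'}Q_{i'i}c_i.
\]
Since $\|Q_{i'i}\|\le1$, its conditional second moment is at most
\[
2\sum_{i,i'}\|M_{i'i}\tilde a_i\|^2\|c_i\|^2\le2\|G\|_F^2.
\]
The total variance is therefore at most $(2+4T)\|G\|_F^2$.

(c) Sum (b) over the $nK$ standard basis vectors $a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The algorithm runs $2k(L+1)$ chains in parallel, so it uses $T$ rounds and at most $m$ products. Also, $k\ge m/(4T(L+1))$.

Fix $j$ and drop the superscripts, so that $\hat R_j=n^{-1}\bar u^\top A_1\cdots A_Lv$. Put $R_j=n^{-1}b^\top D^jb$ and $f=D^{j-t_0}b$. The blocks of $f$ have norm at most one. By independence, $\E[\hat R_j\mid u]=n^{-1}\bar u^\top f$.

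Condition on $u$ and reveal $v,A_L,\dots,A_1$ in this order. By Lemma~\ref{lem:var}(a), the first martingale difference of $n\hat R_j$ has second moment at most $2Tn\varrho^2/k$. The difference at $A_s$ is $a^\top(A_s-\E A_s)c$. Here $a$ is a power of $D$ applied to $\bar u$, so $\|a_i\|\le\varrho$, and $c=A_{s+1}\cdots A_Lv$. By Lemma~\ref{lem:var}(c) and $\|D\|\le1$,
\[
\E\|c\|^2\le n\big(1+(4T+2)K/k\big)^{L-s}.
\]
Lemma~\ref{lem:var}(b) now gives
\[
\Var(\hat R_j\mid u)\le\frac{\varrho^2}{nk}\Big[2T+(4T+2)L\big(1+(4T+2)K/k\big)^{L-1}\Big]\le C_{T,L}\,\varrho^2V.
\]

The projection satisfies $\|\bar u_i-u_i\|\le\|u_i\|^2/\varrho$, so $n^{-1}|(\bar u-u)^\top f|\le1/\varrho$. Finally, $n^{-1}u^\top f$ has mean $R_j$ and, by Lemma~\ref{lem:var}(a), variance at most $2T/(nk)$. Since $\varrho=V^{-1/4}$ and $(nm)^{-1/2}\le(nm)^{-1/4}\le V^{1/4}$, these three estimates give
\[
\E|\hat R_j-R_j|\le C'_{T,L}V^{1/4}.
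\]
The spectrum of $D$ lies in $[\delta,1]$, so $|R-\sum_jc_jR_j|\le E_{2T(L+1)}$. The sum $\sum_j|c_j|$ depends only on $\delta$, $T$ and $L$, which completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

The first lemma is a version of the block Krylov reduction of \citet{chewi} in which the depth equals the number of rounds. We prove it by revealing each random rotation only where it is needed, a device also used by \citet{lu}.

\begin{lemma}
\label{lem:sim}
Let $\Lambda$ be symmetric and let $\xi$ be a unit vector. Form the random instance \eqref{eq:hard} with $U_i\xi=e$. Let $Z_1,\dots,Z_n\in\R^{K\times m}$ have independent standard Gaussian entries, and put
\[
Y_i=\big(Z_i^\top\Lambda^j\xi,\ Z_i^\top\Lambda^jZ_i\big)_{j=0}^{2T}.
\]
Let $\mathcal K_{i,t}$ be the span of the columns of $\Lambda^j[\xi,Z_i]$ for $0\le j\le t$. The transcript of any $(m,T)$-algorithm can be generated, with the correct law, by a randomized procedure whose only inputs are $Y_1,\dots,Y_n$ and $(\xi^\top\Lambda^j\xi)_{j=0}^{2T}$.

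The procedure specifies each $U_i$ on a subspace $\mathcal V_i\subseteq\mathcal K_{i,T}$. Extending these partial isometries independently and uniformly gives the correct joint law of the transcript and $(U_i)_{i=1}^n$.
\end{lemma}

\begin{proof}
Suppose that $U$ is uniform among the orthogonal extensions of an isometry defined on a subspace $\mathcal V$. For a fixed unit vector $w\perp U\mathcal V$, the vector $U^\top w$ is uniform on the unit sphere of $\mathcal V^\perp$. For a fixed unit vector $v\perp\mathcal V$, the vector $Uv$ is uniform on the unit sphere of $(U\mathcal V)^\perp$. Given either value, $U$ is uniform among the extensions of the enlarged isometry. These facts follow from the invariance of Haar measure. They let us sample the $U_i$ gradually, with the unrevealed parts remaining independent across blocks.

Start with $\mathcal V_i=\mathrm{span}(\xi)$ and $U_i\xi=e$. A query $w$ is answered by $U_i\Lambda U_i^\top w_i$ in block $i$. In each round and each block, proceed in two stages.
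\begin{enumerate}
\item Go through all queries of the round. If $w_i$ has a nonzero component orthogonal to $U_i\mathcal V_i$, take an unused column of $Z_i$, project it onto $\mathcal V_i^\perp$ and normalize it. Declare the result to be the preimage of the normalized component, and add it to $\mathcal V_i$.
\item Go through the queries again. If $\Lambda U_i^\top w_i$ has a nonzero component orthogonal to $\mathcal V_i$, map the normalized component to a uniform unit vector of $(U_i\mathcal V_i)^\perp$, and add it to $\mathcal V_i$. Return $U_i\Lambda U_i^\top w_i$.
\end{enumerate}
An unused column of $Z_i$ is independent of everything generated so far, and at most $m$ columns are needed. So every step has the correct conditional law.

Suppose that $\mathcal V_i\subseteq\mathcal K_{i,t-1}$ at the start of round $t$. This still holds after the first stage, so all the vectors $U_i^\top w_i$ of that round lie in $\mathcal K_{i,t-1}$. After the second stage, $\mathcal V_i\subseteq\mathcal K_{i,t}$. By induction, every vector on the $\Lambda$ side can be stored as a formal linear combination of the columns of $\Lambda^j[\xi,Z_i]$ with $j\le T$. Multiplication by $\Lambda$ shifts the coefficients. All other operations need only inner products, and these are determined by the stated inputs.
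\end{proof}

Write $\mathcal W_m(N,\Sigma)$ for the law of $\sum_{j=1}^Nz_jz_j^\top$, where the $z_j\sim\mathcal N(0,\Sigma)$ are independent vectors in $\R^m$. We use the following known moments.

\begin{lemma}[\citealp{vonrosen}]
\label{lem:wishart}
Let $W\sim\mathcal W_m(N,\Sigma)$ with $\Sigma\succ0$ and $N>m+3$. Then $\E W^{-1}=\Sigma^{-1}/(N-m-1)$. If $\Sigma=I$, then
\[
\Cov\big((W^{-1})_{ab},(W^{-1})_{a'b'}\big)=\frac{2I_{ab}I_{a'b'}+(N-m-1)(I_{aa'}I_{bb'}+I_{ab'}I_{ba'})}{(N-m)(N-m-1)^2(N-m-3)}.
\]
\end{lemma}

\begin{corollary}
\label{cor:score}
Let $N\ge8m$. Let $S_1,S_2,\dots$ be independent copies of $S=I-(N-m-1)W^{-1}$, where $W\sim\mathcal W_m(N,I)$. Then $\E S=0$, and for every fixed $A\in\R^{m\times m}$ and $j\ge1$,
\[
\E\big[\tr(AS_1\cdots S_j)\big]^2\le\frac1m\Big(\frac{5m}N\Big)^j\|A\|_F^2.
\]
If instead $W\sim\mathcal W_m(N,(I-\Theta)^{-1})$, then $\E S=\Theta$.
\end{corollary}

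\begin{proof}
Both means follow from Lemma~\ref{lem:wishart}. The covariance formula gives
\[
\E[\tr(AS)]^2=\frac{2(\tr A)^2+(N-m-1)(\|A\|_F^2+\tr A^2)}{(N-m)(N-m-3)}
\le\frac{2(N-1)\|A\|_F^2}{(N-m)(N-m-3)}\le\frac5N\|A\|_F^2.
\]
The last step uses $N-m\ge7N/8$ and $N-m-3\ge N/2$. Applying this bound to each entry of $AS$ gives $\E\|AS\|_F^2\le(5m/N)\|A\|_F^2$. Use the first bound for $S_j$ and the second for $S_{j-1},\dots,S_1$.
\end{proof}

\begin{lemma}
\label{lem:tv}
Take $\Lambda$ and $\xi_\tau$ from Section~\ref{sec:lower}, with $d=2TL$ and $\eta\le1$. Let $\mathbb P_\tau$ be the law of $(Y_1,\dots,Y_n)$ for $\xi=\xi_\tau$. For $0<\tau_0\le1/2$ and $\tau,\tau'\in[\tau_0,1-\tau_0]$,
\[
\TV(\mathbb P_\tau,\mathbb P_{\tau'})\le\sqrt{\eta/10}\ \log\frac1{2\tau_0}.
\]
\end{lemma}

\begin{proof}
We construct a random variable of small variance that represents the derivative of $\mathbb P_\tau$ in $\tau$.

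\emph{Step 1: Splitting the Gaussian matrix.}
Put $\kappa=40TL^2m/K$. Since $\eta=nK\kappa^L\le1$, we have $\kappa\le1$, that is, $K/(4TL^2)\ge10m$. Let $N=\lfloor K/(4TL^2)\rfloor-1$. Then
\[
N\ge\frac{K}{5TL^2}\ge8m,\qquad \frac{5m}N\le\kappa.
\]
Since $d+2\le4TL$, we also have $(d+2)(NL+1)\le4TL^2(N+1)\le K$. Hence $K_s\ge NL+1$ for every $s$.

Consider one block and drop the index $i$. Among the $K_s$ rows of $Z$ belonging to $\lambda_s$, let $\zeta_s^\top$ be the first. Divide $NL$ of the others into $L$ groups of size $N$. Each group gives a matrix with law $\mathcal W_m(N,I)$. Let $S_{s,1},\dots,S_{s,L}$ be the corresponding matrices of Corollary~\ref{cor:score}. Let $W_s$ be the sum of the outer products of all $K_s-1$ rows other than the first. The components of $Y=Y(\tau)$ are then
\[
Z^\top\Lambda^j\xi_\tau=\sum_s\lambda_s^j\sqrt{\mu_s(\tau)}\,\zeta_s,
\qquad
Z^\top\Lambda^jZ=\sum_s\lambda_s^j(\zeta_s\zeta_s^\top+W_s).
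\]

\emph{Step 2: The Laplace transform.}
Every linear functional of $Y$ has the form
\[
\psi(Y)=\sum_s\Big[\sqrt{\mu_s(\tau)}\,\theta_s^\top\zeta_s+\tfrac12\tr\big(\Theta_s(\zeta_s\zeta_s^\top+W_s)\big)\Big].
\]
Here $\theta_s=\theta(\lambda_s)$ and $\Theta_s=\Theta(\lambda_s)$, for a vector polynomial $\theta$ and a symmetric matrix polynomial $\Theta$ of degree at most $2T$. These polynomials do not depend on $\tau$. For $\psi$ near zero, Gaussian integration gives
\[
\varphi_\tau(\psi):=\E\exp\psi(Y)=\prod_s\det(I-\Theta_s)^{-K_s/2}\exp\Big(\tfrac12\mu_s(\tau)\,\theta_s^\top(I-\Theta_s)^{-1}\theta_s\Big).
\]
Expand $(I-\Theta_s)^{-1}=\sum_{j=0}^{L-2}\Theta_s^j+\Theta_s^{L-1}(I-\Theta_s)^{-1}$. For $j\le L-2$, the polynomial $\theta(\lambda)^\top\Theta(\lambda)^j\theta(\lambda)$ has degree at most $2T(j+2)\le d$, so $\nu$ annihilates it by \eqref{eq:nu}. Therefore
\begin{equation}
\frac{\partial}{\partial\tau}\log\varphi_\tau(\psi)=\frac12\sum_s\nu_s\,\theta_s^\top\Theta_s^{L-1}(I-\Theta_s)^{-1}\theta_s.
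\label{eq:dlog}
\end{equation}

\emph{Step 3: Representing the derivative.}
Define
\[
Q_s=\tr\big[(\zeta_s\zeta_s^\top-I)S_{s,1}\cdots S_{s,L-1}\big]-\zeta_s^\top S_{s,1}\cdots S_{s,L}\,\zeta_s,
\qquad
h_\tau=\sum_s\frac{\nu_s}{2\mu_s(\tau)}Q_s.
\]
Let $\E_\psi$ denote expectation after tilting the law of $Z$ by $\exp\psi(Y)/\varphi_\tau(\psi)$. The rows remain independent and Gaussian. Those belonging to $\lambda_s$ have covariance $\Sigma_s=(I-\Theta_s)^{-1}$. They are centered, except that $\zeta_s$ has mean $\bar\zeta_s=\sqrt{\mu_s(\tau)}\,\Sigma_s\theta_s$. By Corollary~\ref{cor:score}, $\E_\psi S_{s,j}=\Theta_s$. By independence,
\begin{align*}
\E_\psi Q_s
&=\tr\big[(\bar\zeta_s\bar\zeta_s^\top+\Sigma_s)\,\Theta_s^{L-1}(I-\Theta_s)\big]-\tr\Theta_s^{L-1}\\
&=\bar\zeta_s^\top\Theta_s^{L-1}(I-\Theta_s)\bar\zeta_s
=\mu_s(\tau)\,\theta_s^\top\Theta_s^{L-1}(I-\Theta_s)^{-1}\theta_s.
\end{align*}
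Comparing this with \eqref{eq:dlog} gives
\begin{equation}
\frac{\partial}{\partial\tau}\E\exp\psi(Y(\tau))=\E\big[h_\tau\exp\psi(Y(\tau))\big].
\label{eq:score}
\end{equation}

\emph{Step 4: The variance.}
Under the original law, the $Q_s$ are independent and centered. The two terms of $Q_s$ are orthogonal, because the centered matrix $S_{s,L}$ appears only in the second. We have
\[
\E\|\zeta_s\zeta_s^\top-I\|_F^2=m(m+1)\le2m^2,\qquad \E\|\zeta_s\|^4=m(m+2)\le3m^2.
\]
Applying Corollary~\ref{cor:score} conditionally on $\zeta_s$, and using $5m/N\le5/8$, gives
\[
\E Q_s^2\le2m(5m/N)^{L-1}+3m(5m/N)^L\le4m\kappa^{L-1}.
\]
For $L=1$, the first term comes instead from $\E(\|\zeta_s\|^2-m)^2=2m$. Since $|\nu_s|/\mu_s(\tau)\le1/\min\{\tau,1-\tau\}$ and $(d+2)m\le K\kappa/10$, we obtain
\begin{equation}
n\,\E h_\tau^2\le\frac{n(d+2)m\kappa^{L-1}}{\min\{\tau,1-\tau\}^2}\le\frac{\eta}{10\min\{\tau,1-\tau\}^2}.
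\label{eq:fisher}
\end{equation}

\emph{Step 5: Total variation.}
Let $\mathbf Y(\tau)=(Y_1(\tau),\dots,Y_n(\tau))$, and let $\mathbf h_\tau$ be the sum of the $n$ independent copies of $h_\tau$, one for each block. By the product rule, \eqref{eq:score} holds for $\mathbf Y$ and $\mathbf h_\tau$. Integrate it from $\tau$ to $\tau'$. The signed measures
\[
\mathbb P_{\tau'}-\mathbb P_\tau
\qquad\text{and}\qquad
\mathcal A\mapsto\int_\tau^{\tau'}\E\big[\mathbf h_\sigma\,\mathbf 1\{\mathbf Y(\sigma)\in\mathcal A\}\big]\,d\sigma
\]
then have the same Laplace transform near zero. Both transforms converge absolutely there, the second by Cauchy--Schwarz and \eqref{eq:fisher}. The measures are therefore equal. Since $\E\mathbf h_\sigma=0$, the integrand has absolute value at most $\frac12\E|\mathbf h_\sigma|\le\frac12(n\E h_\sigma^2)^{1/2}$. By \eqref{eq:fisher},
\[
\TV(\mathbb P_\tau,\mathbb P_{\tau'})\le\frac12\sqrt{\frac\eta{10}}\int_{\tau_0}^{1-\tau_0}\frac{d\sigma}{\min\{\sigma,1-\sigma\}}=\sqrt{\frac\eta{10}}\ \log\frac1{2\tau_0}.\qedhere
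\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For any two laws $\mathbb Q_0,\mathbb Q_1$ of $\hat R$ and any numbers $a_0,a_1$, integrating the triangle inequality against $\min\{\mathbb Q_0,\mathbb Q_1\}$ gives Le Cam's bound
\begin{equation}
\max_{j\in\{0,1\}}\E_{\mathbb Q_j}|\hat R-a_j|\ge\tfrac12|a_1-a_0|\big(1-\TV(\mathbb Q_0,\mathbb Q_1)\big).
\label{eq:lecam}
\end{equation}
Assume $\eta\le1$, put $\tau_0=\eta^{1/4}/4$, and compare $\mathcal I_{\tau_0}$ with $\mathcal I_{1-\tau_0}$. By \eqref{eq:nu}, the numbers $\xi_\tau^\top\Lambda^j\xi_\tau$ with $j\le2T$ do not depend on $\tau$. By Lemma~\ref{lem:sim}, the two laws of $\hat R$ are therefore the images of $\mathbb P_{\tau_0}$ and $\mathbb P_{1-\tau_0}$ under the same randomized map. By Lemma~\ref{lem:tv} and the inequality $\log(2x)\le x$, their total variation distance is at most
\[
\sqrt{\eta/10}\ \log(2\eta^{-1/4})\le\eta^{1/4}/2.
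\]
By \eqref{eq:gap}, the two risks differ by $2(1-\eta^{1/4}/2)E_{2TL}$. Now \eqref{eq:lecam} gives
\[
\err(n,K,m,T)\ge(1-\eta^{1/4}/2)^2E_{2TL}\ge(1-\eta^{1/4})E_{2TL}.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem[Amsel et al.(2026)]{amsel}
N.~Amsel, T.~Chen, F.~Duman Keles, D.~Halikias, C.~Musco, and C.~Musco. Fixed-sparsity matrix approximation from matrix-vector products. \emph{SIAM Journal on Matrix Analysis and Applications}, 2026.

\bibitem[Bekas et al.(2007)]{bks}
C.~Bekas, E.~Kokiopoulou, and Y.~Saad. An estimator for the diagonal of a matrix. \emph{Applied Numerical Mathematics}, 57, 2007.

\bibitem[Bellec(2026)]{bellec}
P.~C. Bellec. Simultaneous analysis of approximate leave-one-out cross-validation and mean-field inference II: General convex penalties. arXiv:2611.21877, 2026.

\bibitem[Braverman et al.(2020)]{braverman}
M.~Braverman, E.~Hazan, M.~Simchowitz, and B.~Woodworth. The gradient complexity of linear regression. In \emph{COLT}, 2020.

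\bibitem[Bubeck et al.(2016)]{bubeck}
S.~Bubeck, J.~Ding, R.~Eldan, and M.~Z. R\'acz. Testing for high-dimensional geometry in random graphs. \emph{Random Structures \& Algorithms}, 49, 2016.

\bibitem[Cai and Low(2011)]{cailow}
T.~T. Cai and M.~G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Annals of Statistics}, 39, 2011.

\bibitem[Ch\'etelat and Wells(2019)]{chetelat}
D.~Ch\'etelat and M.~T. Wells. The middle-scale asymptotics of Wishart matrices. \emph{Annals of Statistics}, 47, 2019.

\bibitem[Chewi et al.(2024)]{chewi}
S.~Chewi, J.~de Dios Pont, J.~Li, C.~Lu, and S.~Narayanan. Query lower bounds for log-concave sampling. \emph{Journal of the ACM}, 71, 2024.

\bibitem[Derezi\'nski et al.(2026)]{dem}
M.~Derezi\'nski, E.~N. Epperly, and R.~A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

\bibitem[Dharangutte and Musco(2023)]{dm}
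P.~Dharangutte and C.~Musco. A tight analysis of Hutchinson's diagonal estimator. In \emph{SOSA}, 2023.

\bibitem[Kacham and Woodruff(2023)]{kacham}
P.~Kacham and D.~P. Woodruff. Lower bounds on adaptive sensing for matrix recovery. In \emph{NeurIPS}, 2023.

\bibitem[Kong and Valiant(2017)]{kv17}
W.~Kong and G.~Valiant. Spectrum estimation from samples. \emph{Annals of Statistics}, 45, 2017.

\bibitem[Kong and Valiant(2018)]{kv18}
W.~Kong and G.~Valiant. Estimating learnability in the sublinear data regime. In \emph{NeurIPS}, 2018.

\bibitem[Lepski et al.(1999)]{lepski}
O.~Lepski, A.~Nemirovski, and V.~Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields}, 113, 1999.

\bibitem[Li et al.(2014)]{lnw}
Y.~Li, H.~L. Nguyen, and D.~P. Woodruff. On sketching matrix norms and the top singular vector. In \emph{SODA}, 2014.

\bibitem[Liaw et al.(2026)]{liaw}
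C.~Liaw, A.~Mehta, G.~Velegkas, and F.~Zhou. Sketching language models for context attribution. arXiv:2611.17313, 2026.

\bibitem[Lin et al.(2026)]{lin}
H.~Lin, S.~Liu, A.~Maleki, V.~Mirrokni, C.~Shang, D.~P. Woodruff, H.~Yang, and W.~Zhang. On the accuracy of approximate leave-one-out with blockwise nonsmooth regularization in high-dimensions. arXiv:2610.27502, 2026.

\bibitem[Lu(2021)]{lu}
Y.~M. Lu. Householder Dice: A matrix-free algorithm for simulating dynamics on Gaussian and random orthogonal ensembles. \emph{IEEE Transactions on Information Theory}, 67, 2021.

\bibitem[Nobel et al.(2024)]{randalo}
P.~T. Nobel, D.~LeJeune, and E.~J. Cand\`es. RandALO: Out-of-sample risk estimation in no time flat. arXiv:2409.09781, 2024.

\bibitem[Obuchi and Kabashima(2018)]{obuchi}
T.~Obuchi and Y.~Kabashima. Accelerating cross-validation in multinomial logistic regression with $\ell_1$-regularization. \emph{Journal of Machine Learning Research}, 19, 2018.

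\bibitem[Rahnama Rad and Maleki(2020)]{rad}
K.~Rahnama Rad and A.~Maleki. A scalable estimate of the out-of-sample prediction error via approximate leave-one-out cross-validation. \emph{Journal of the Royal Statistical Society, Series B}, 82, 2020.

\bibitem[Shamir(2026)]{shamir}
O.~Shamir. A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874, 2026.

\bibitem[von Rosen(1988)]{vonrosen}
D.~von Rosen. Moments for the inverted Wishart distribution. \emph{Scandinavian Journal of Statistics}, 15, 1988.

\end{thebibliography}
\end{document}
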